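# An optimal dual proximal gradient algorithm and the exact rate of the primal function decrease for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual methods for minimizing the sum of a strongly convex function and a $\gamma$-Lipschitz convex function of a linear map. Kim and Fessler obtained the rate $O(1/N^{1.5})$ for the primal function and the primal-dual gap, and other methods reach $O(1/N^2)$. We determine the exact minimax primal function error for every number $N$ of iterations and every bound $R$ on the distance to a dual solution. A new method with one proximal step per iteration attains this error, and no deterministic or randomized dual method does better. Its primal-dual gap is optimal up to a factor $1+O(1/N^2)$. For $N\ge3$ the optimal error is below $\pi L\gamma R/N^2$, where $L$ is the dual smoothness constant, and $\pi$ cannot be lowered.

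## 1 Introduction

This paper determines how fast a dual-based method can decrease the primal function $f(x)+g(Ax)$ when $f$ is strongly convex and $g$ is convex and $\gamma$-Lipschitz. We write $L$ for the smoothness constant of the dual problem, $R\le\gamma$ for a bound on the initial distance to a dual solution, and $N$ for the number of iterations.

Tseng's alternating minimization algorithm [1] is the dual proximal gradient (DPG) method for this problem. Beck and Teboulle [2] proved an $O(1/N)$ primal rate for its accelerated version. Kim and Fessler [3] bounded the primal-dual gap by the dual proximal gradient norm and obtained $O(L\gamma R/N^{1.5})$. This is the theorem we improve.

The order $1/N^2$ can be reached in two ways. The first averages the primal iterates [4, 5, 6]. For example, Nesterov's excessive gap technique [4] gives a gap of about $2L\gamma^2/N^2$. The second inserts into the analysis of [3] a method that decreases the gradient or proximal gradient norm at rate $O(1/N^2)$ [7, 8]. For a smooth dual, the recent lemniscate method [9] reduces that norm to about $6.88\,LR/N^2$. Lower bounds of order $1/N^2$ are known for related saddle-point oracles [10]. To our knowledge, the optimal primal error was not known, even to leading order.

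Exactly optimal methods are available for the function to which the gradient method is applied, which here is the dual function. They are the optimized gradient method (OGM) [11, 12] and its composite version OptISTA [13]. Prox-ITEM [14] is the analogue for the distance to the solution under strong convexity. The work closest to ours is that of Grimmer and Wang [15]. For unconstrained smooth problems, they show that OGM carries an affine certificate whose gap over a ball of radius $D$ is about $LD^2/N^2$. This parallels our case $R=\gamma$, but it treats neither a general $g$ nor two different radii.

We prove that the minimax primal error equals $LV_N(\gamma,R)$, where $V_N$ is the value of an explicit concave program in $N+1$ variables. An optimal DPG (ODPG) method attains it. Moreover,
$$
\lim_{N\to\infty}N^2V_N(\gamma,R)=\Gamma(\gamma,R):=\inf_{0<\varphi<\pi/2}\varphi\,(\gamma^2\cot\varphi+R^2\tan\varphi). \tag{1.1}
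$$
This constant equals $\gamma^2$ exactly when $R\ge\gamma/\sqrt3$, and it behaves like $\pi\gamma R$ when $R/\gamma$ is small. The main new device is a pair of auxiliary sequences, one for each radius, where OGM has a single one.

Several tools come from earlier work. Our potential function extends those of OGM [16] and Prox-ITEM [14]. The hard function is a variant of the constructions of Drori [12] and Drori and Taylor [17], and we rotate it at random as in [18]. Reading a method off the multipliers of a worst-case problem follows [19].

Section 2 states the problem, and Section 3 recalls the bound of [3] and defines the minimax errors. Section 4 proves the lower bound. Section 5 presents ODPG and the main theorem, and Section 6 concludes. The longer computations are in the Appendix.

## 2 Optimization problem and its dual

### 2.1 The problem

Let $f:\mathbb R^n\to(-\infty,\infty]$ and $g:\mathbb R^m\to(-\infty,\infty]$ be proper, closed and convex, with $f$ being $\sigma$-strongly convex. Let $A$ be an $m\times n$ matrix, and fix $L>0$ with $L\ge\|A\|^2/\sigma$. The problem is
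$$
\min_x\ \{H(x):=f(x)+g(Ax)\}. \tag{P}
$$
Its constrained form is
$$
\min_{x,z}\ \{\tilde H(x,z):=f(x)+g(z)\ :\ Ax=z\}. \tag{P$'$}
$$

### 2.2 The dual problem

The dual problem maximizes
$$
q(y):=\inf_{x,z}\{\tilde H(x,z)-\langle y,Ax-z\rangle\}=-f^*(A^\top y)-g^*(-y).
$$
The minimizing $x$ is $x(y):=\nabla f^*(A^\top y)$. We assume throughout that some pair $(x_*,y_*)$ satisfies
$$
A^\top y_*\in\partial f(x_*),\qquad -y_*\in\partial g(Ax_*). \tag{2.1}
$$
Then $x_*$ solves (P), and $q(y)\le q(y_*)=H(x_*)$ for all $y$. As in [3], the bounds on $H$ need the following condition.

**Assumption 1.** The function $g$ is $\gamma$-Lipschitz on $\mathbb R^m$.

Under Assumption 1, a pair satisfying (2.1) always exists, and $\|y_*\|\le\gamma$.

We take the initial dual point to be $0$. For another initial point $y_0$, replace $f$ by $f-\langle y_0,A\,\cdot\rangle$ and $g$ by $g+\langle y_0,\cdot\rangle$. This preserves $H$, translates $q$, replaces $y_*$ by $y_*-y_0$, and increases $\gamma$ by at most $\|y_0\|$.

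## 3 Dual-based methods and their worst-case errors

### 3.1 The bound of Kim and Fessler

Each iteration of the generalized fast DPG method of [3] evaluates $x(\cdot)$ once and a proximal map of $g$ once. Take the step size $1/L$ and the best value of the parameter in the main theorem of [3]. Under Assumption 1, that theorem shows that one of the first $k+1$ dual points $y$ satisfies
$$
H(x(y))-q(y)\le 8\sqrt3\,\frac{L\,(\gamma+2\|y_*\|)\,\|y_*\|}{k^{1.5}}. \tag{3.1}
$$
Without Assumption 1, it gives a bound of order $L\|y_*\|^2/k^{1.5}$ on the gap of (P$'$).

### 3.2 Minimax errors

An *$N$-step dual method* knows $A$, $g$ and $\sigma$. It learns about $f$ only through $N$ calls to the oracle
$$
c\mapsto(f^*(c),\nabla f^*(c)),\qquad c\in\mathbb R^n.
$$
It may be adaptive and randomized, and its outputs $\hat x$ and $\hat y$ are unrestricted.

For $0<R\le\gamma$, let $\mathcal P(L,\gamma,R)$ be the class of problems that satisfy $\|A\|^2/\sigma\le L$ and Assumption 1 and have a dual solution with $\|y_*\|\le R$. Define
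$$
\mathcal R_N:=\sup_{m,n}\ \inf_{\text{methods}}\ \sup_{\mathcal P(L,\gamma,R)}\mathbb E\,[H(\hat x)-H(x_*)].
$$
Define $\mathcal G_N$ in the same way with the gap $H(\hat x)-q(\hat y)$. Weak duality gives $\mathcal R_N\le\mathcal G_N$.

## 4 Lower bound on the rate of convergence of the primal function

### 4.1 Preliminaries

For $s\in(0,\infty)^N$ and $\nu\ge0$, let
$$
S_k:=\sum_{i=k}^Ns_i,\qquad S_{N+1}:=0,\qquad U(s,\nu):=\Big(\sum_{k=1}^N\frac{(S_k+\nu)^2}{s_k}\Big)^{1/2},
$$
and define
$$
V_N(\gamma,R):=\max_{s,\nu}\Big\{\nu-\tfrac12\big(U(s,\nu)-\gamma\big)_+^2\ :\ U(s,0)^2\le R^2\Big\}. \tag{4.1}
$$
This is a concave program, because $U^2$ is convex and $u\mapsto(\sqrt u-\gamma)_+^2$ is convex and nondecreasing. Its solution supplies both the hard problem and the parameters of the optimal method.

Let $\theta_0=1$ and $\theta_k=\frac12\big(1+\sqrt{1+4\theta_{k-1}^2}\big)$.

**Lemma 4.1.** *The maximum in (4.1) is attained. For a maximizer $(s,\nu)$, set $a_k:=(S_k+\nu)/s_k$ and $b_k:=S_k/s_k$. There are $\alpha\in(0,1)$ and $\beta\ge0$ with the following properties.*

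1. *$\alpha\sum_{k=1}^Na_k=1$, and $\alpha a_k^2+\beta b_k^2=2\sum_{i=1}^k(\alpha a_i+\beta b_i)$ for all $k$.*
2. *$V_N(\gamma,R)=\frac12\big(\frac{\alpha}{1-\alpha}\gamma^2+\beta R^2\big)$.*
3. *$a_k\ge k+1$ for all $k$, and $\sum_{k=1}^Nb_k\ge(N+1)(N+2)/6$.*
4. *If $R=\gamma$, then $\beta=0$ and $V_N(\gamma,\gamma)=\gamma^2/(4\theta_{N-1}^2-2)$.*

*Proof.* See Appendix 7.1. ∎

### 4.2 Relating $V_N$ to the primal function error

**Theorem 4.1.** *Let $N\ge1$, $0<R\le\gamma$ and $\varepsilon\in(0,1)$. For $m$ large enough, take $n=2m$, $A=[I\ \ 0]$, $\sigma=1/L$ and $g=\gamma\|\cdot\|$. For every $N$-step dual method there is a real-valued $f$ such that the problem belongs to $\mathcal P(L,\gamma,R)$ and*
$$
H(\hat x)-H(x_*)\ge L\,(V_N(\gamma,R)-\varepsilon)
$$
*with probability at least $1-\varepsilon$. In particular, $\mathcal R_N\ge LV_N(\gamma,R)$.*

*Proof.* It suffices to treat $L=1$, since replacing $f$ by $Lf(\cdot/L)$ gives the general case.

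*The problem.* The function $U^2$ is homogeneous of degree one. Scaling a maximizer of (4.1) slightly down therefore gives $(s,\nu)$ with $U(s,0)<R$ and objective value above $V_N-\varepsilon/2$.

Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in $\mathbb R^m\times\{0\}$. Let $e_{N+1}$ be an independent uniformly random unit vector in $\ker A$. For $\zeta>0$, put $d_j:=\sqrt{s_j}$ for $j\le N$, $d_{N+1}:=\zeta$, and $S_j^\zeta:=S_j+(N+1-j)\zeta^2$. Define
$$
M_k(p):=\max_{1\le j\le k}\{d_j\langle e_j,p\rangle+S_j^\zeta\},\qquad p(\tau):=-\sum_{j=1}^{N+1}\frac{S_j^\zeta+\tau}{d_j}\,e_j .
$$
All $N+1$ affine pieces equal $-\tau$ at $p(\tau)$.

As $\zeta\to0$, we have $\|Ap(\zeta^2)\|\to U(s,0)$ and $\|Ap(\nu)\|\to U(s,\nu)$. Fix $\zeta$ so small that
$$
\|Ap(\zeta^2)\|\le R,\qquad \nu-\tfrac12(\|Ap(\nu)\|-\gamma)_+^2-\tfrac12\zeta^2\ge V_N-\tfrac\varepsilon2. \tag{4.2}
$$
The numbers $K:=\max\{\|p(\zeta^2)\|,\|p(\nu)\|\}$ and $d:=\max_jd_j$ depend neither on $m$ nor on the vectors $e_j$. Let
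$$
f(x):=\tfrac12\|x\|^2+\max_{\|p\|\le K}\{\langle p,x\rangle-M_{N+1}(p)\}. \tag{4.3}
$$
This function is real-valued and $1$-strongly convex.

Put $x_*:=\zeta e_{N+1}$ and $y_*:=Ap(\zeta^2)$. At $x_*$, the maximum in (4.3) equals $0$ and is attained at $p(\zeta^2)$. Hence $A^\top y_*=x_*+p(\zeta^2)\in\partial f(x_*)$. Also $Ax_*=0$ and $\|y_*\|\le R\le\gamma$. Thus (2.1) holds, the problem is in the class, and $H(x_*)=\zeta^2/2$.

*The oracle.* Conjugating (4.3) gives
$$
f^*(c)=\min_{\|p\|\le K}\{M_{N+1}(p)+\tfrac12\|c-p\|^2\}, \tag{4.4}
$$
and $\nabla f^*(c)=c-p$ for the minimizer $p$.

Consider a modified run in which the $k$th call is answered with $M_k$ in place of $M_{N+1}$. Denote its queries by $c_k$, its output by $\hat x$, and the projection of $\hat x$ onto $\ker A$ by $\hat x_0$. Fix $\delta>0$ with $2\delta d(K+d)\le\zeta^2$ and $\nu^2\delta^2\le\varepsilon\zeta^2$.

The query $c_k$ depends only on $e_1,\dots,e_{k-1}$ and the method's random seed. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. The vector $e_{N+1}$ is independent of the whole modified run. Markov's inequality for the squared inner products and a union bound show that
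$$
|\langle c_k,e_j\rangle|\le\delta\|c_k\|\ \ \text{for all }j\ge k,\qquad |\langle\hat x,e_{N+1}\rangle|\le\delta\|\hat x_0\| \tag{4.5}
$$
with probability at least $1-(N+1)^2/(\delta^2(m-N))$. For large $m$, this is at least $1-\varepsilon$.

Assume (4.5), and let $p$ be the minimizer in the $k$th modified call. Its optimality condition is
$$
(1+\lambda)p=c_k-\sum_{j\le k}\mu_jd_je_j,
$$
where $\lambda\ge0$ and $\mu$ is a probability vector. It follows that $\|c_k\|\le(1+\lambda)(K+d)$, and therefore
$$
\langle e_k,p\rangle\ge-d_k-\delta(K+d),\qquad \langle e_j,p\rangle\le\delta(K+d)\quad(j>k).
$$
At $p$, piece $k$ is thus at least $S_k^\zeta-s_k-\zeta^2/2=S_{k+1}^\zeta+\zeta^2/2$. Every later piece is at most this number, so $M_{N+1}(p)=M_k(p)$. Since $M_{N+1}\ge M_k$, the point $p$ also solves (4.4), with the same value. By induction on $k$, the true run coincides with the modified run.

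*The output.* Choosing $p=p(\nu)$ in (4.3) and using (4.5) gives
$$
\begin{aligned}
H(\hat x)&\ge\nu+\Big[\tfrac12\|A\hat x\|^2-(\|Ap(\nu)\|-\gamma)\|A\hat x\|\Big]+\Big[\tfrac12\|\hat x_0\|^2-\tfrac{\nu\delta}{\zeta}\|\hat x_0\|\Big]\\
&\ge\nu-\tfrac12(\|Ap(\nu)\|-\gamma)_+^2-\tfrac\varepsilon2 .
\end{aligned}
$$
By (4.2), $H(\hat x)-H(x_*)\ge V_N-\varepsilon$. Averaging over the vectors $e_j$ shows that, for some fixed choice of them, this holds with probability at least $1-\varepsilon$ over the seed. ∎

## 5 Optimal DPG with rate $LV_N(\gamma,R)$

Consider parameters $\alpha>0$, $\beta\ge0$ and $a_k,b_k>0$ for $1\le k\le N$. Put
$$
t_k:=\alpha a_k+\beta b_k,\qquad T_k:=\sum_{i=1}^kt_i,\qquad T_0:=0,\qquad B:=\sum_{k=1}^Nb_k .
$$
We call the parameters *admissible* if
$$
\alpha\sum_{k=1}^Na_k=1,\qquad a_N\ge2,\qquad \alpha a_k^2+\beta b_k^2\le2T_k\quad(1\le k\le N). \tag{5.1}
$$
Then $\alpha\le1/2$. Set $\bar\alpha:=\alpha/(1-\alpha)$ and, when $B>1$, $\bar\beta:=\beta/(1-1/B)$.

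Let $\omega_k:=T_{k-1}/(2T_k)\in[0,\frac12)$ for $k\le N$. With the conventions $\omega_{N+1}:=1$, $a_{N+1}:=-1$ and $b_{N+1}:=0$, define for $1\le k\le N$
$$
\begin{aligned}
a_k'&:=(1-\omega_k)a_k+\omega_{k+1}a_{k+1}, & \kappa_k&:=\bar\alpha a_k'+\beta b_k',\\
b_k'&:=(1-\omega_k)b_k+\omega_{k+1}b_{k+1}, & \eta_k&:=T_k+t_k+\omega_{k+1}(\alpha a_ka_{k+1}+\beta b_kb_{k+1}).
\end{aligned}
$$
All these numbers are positive. For $a_N'$ this uses $a_N\ge2$, and for $\eta_N$ it uses $t_N\ge\alpha a_N$. Since $\omega_1=0$,
$$
\bar\alpha\sum_ka_k'=1,\qquad\sum_kb_k'=B,\qquad\sum_k\kappa_k=1+\beta B=T_N. \tag{5.2}
$$

> **The ODPG method**
>
> **Input.** $L$, $N$, admissible parameters, and $u_0=v_0=z_0=w_1=0$.
>
> **Step $k$** ($1\le k\le N$). With $L_k=L\kappa_k/((1-\omega_k)\eta_k)$, compute
> $$
> \begin{aligned}
> &x_k=x(w_k),\\
> &\tilde z_k=\frac{Ax_k-\omega_kz_{k-1}}{1-\omega_k},\qquad \tilde y_k=\frac{\alpha a_k'u_{k-1}+\beta b_k'v_{k-1}}{\kappa_k},\\
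> &z_k=\operatorname{prox}_{L_kg}(\tilde z_k-L_k\tilde y_k),\qquad y_k=\tilde y_k-\tfrac1{L_k}(\tilde z_k-z_k),\\
> &r_k=\tfrac{1-\omega_k}{L}(\tilde z_k-z_k),\qquad u_k=u_{k-1}-a_kr_k,\qquad v_k=v_{k-1}-b_kr_k,\\
> &w_{k+1}=\frac{T_k\big(w_k-\frac1L(Ax_k-z_k)\big)+\alpha a_{k+1}u_k+\beta b_{k+1}v_k}{T_{k+1}}\quad(\text{if }k<N).
> \end{aligned}
> $$
>
> **Output.** $\hat x=\alpha\sum_ka_kx_k$, $\quad\hat z=\bar\alpha\sum_ka_k'z_k$, $\quad\hat y=\frac1{T_N}\sum_k\kappa_ky_k$.

Each step evaluates $x(\cdot)$ once and a proximal map once, as DPG does. The outputs are convex combinations that can be accumulated during the run.

**Theorem 5.1.** *For admissible parameters, the outputs of ODPG satisfy*
$$
\tilde H(\hat x,\hat z)-H(x_*)+\frac{\|A\hat x-\hat z\|^2}{2L\bar\alpha}\le\frac{L\beta}2\|y_*\|^2, \tag{5.3}
$$
$$
\tilde H(\hat x,\hat z)-q(\hat y)+\frac{\|A\hat x-\hat z\|^2}{2L\bar\alpha}\le\frac{L\bar\beta}2\|y_*\|^2 . \tag{5.4}
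$$
*Under Assumption 1, they also satisfy*
$$
H(\hat x)-H(x_*)\le\frac L2\big(\bar\alpha\gamma^2+\beta\|y_*\|^2\big),\qquad H(\hat x)-q(\hat y)\le\frac L2\big(\bar\alpha\gamma^2+\bar\beta\|y_*\|^2\big). \tag{5.5}
$$
*The bounds that contain $\bar\beta$ require $B>1$.*

*Proof.* See Appendix 7.2. ∎

Lemma 4.1 provides the best parameters. The following closed-form family achieves the same leading constant. For $\varphi\in(0,\pi/2)$, let $h:=\varphi/(N+1)$ and $\ell_k:=\sin((k+1)h)/\sin h$, and take
$$
a_k=\ell_k\frac{\cos(\varphi-kh)}{\cos\varphi},\qquad b_k=\ell_k\frac{\sin(\varphi-kh)}{\sin\varphi},\qquad \alpha=\frac1{\sum_{k=1}^Na_k},\qquad\beta=\alpha\tan^2\varphi. \tag{5.6}
$$

**Corollary 5.1.** *For $N\ge3$, the parameters (5.6) are admissible, and ODPG satisfies*
$$
\tilde H(\hat x,\hat z)-q(\hat y)\le\varphi\tan\varphi\,\frac{L\|y_*\|^2}{N^2},\qquad \|A\hat x-\hat z\|\le2\varphi\cot\frac\varphi2\,\frac{L\|y_*\|}{N^2}. \tag{5.7}
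$$
*Under Assumption 1,*
$$
H(\hat x)-q(\hat y)\le\varphi\,\big(\gamma^2\cot\varphi+\|y_*\|^2\tan\varphi\big)\frac L{N^2}. \tag{5.8}
$$
*Under the same assumption, the choice $\cos\varphi=(\sqrt3-1)/2$, which uses neither $\gamma$ nor $R$, gives*
$$
H(\hat x)-q(\hat y)\le3.52\,\frac{L\gamma\|y_*\|}{N^2}. \tag{5.9}
$$

*Proof.* See Appendix 7.3. ∎

The bound (5.9) is the direct counterpart of (3.1), and (5.7) is the counterpart of the bound of [3] for (P$'$). The next lemma shows that (5.8) is asymptotically sharp.

**Lemma 5.1.** *For $0<R\le\gamma$, we have $\liminf_{N\to\infty}N^2V_N(\gamma,R)\ge\Gamma(\gamma,R)$. Moreover, $\Gamma(\gamma,R)=\gamma^2$ if and only if $R\ge\gamma/\sqrt3$.*

*Proof.* See Appendix 7.4. ∎

Combining these results with Theorem 4.1 gives the main theorem.

**Theorem 5.2.** *Let $L>0$ and $0<R\le\gamma$.*

*(a) For every $N\ge1$,*
$$
\mathcal R_N=LV_N(\gamma,R),
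$$
*and ODPG with the parameters of Lemma 4.1 attains this value.*

*(b) For $N\ge2$,*
$$
LV_N(\gamma,R)\le\mathcal G_N\le\Big(1+\frac6{(N-1)(N+4)}\Big)LV_N(\gamma,R),
$$
*and the same method satisfies the upper bound. If $R=\gamma$, then*
$$
\mathcal G_N=\mathcal R_N=\frac{L\gamma^2}{4\theta_{N-1}^2-2}.
$$

*(c) For $N\ge3$,*
$$
\mathcal R_N\le\mathcal G_N\le\frac{L\,\Gamma(\gamma,R)}{N^2}<\frac{\pi L\gamma R}{N^2}.
$$
*Both $N^2\mathcal R_N$ and $N^2\mathcal G_N$ converge to $L\,\Gamma(\gamma,R)$. Finally, $\Gamma(\gamma,R)/(\gamma R)\to\pi$ as $R/\gamma\to0$.*

*Proof.* (a) The parameters of Lemma 4.1 are admissible by its items 1 and 3. Item 2 and (5.5) bound the error of ODPG by $LV_N$. Theorem 4.1 gives the reverse inequality.

(b) Item 3 gives $B>1$ and $\bar\beta\le\big(1+\frac6{(N-1)(N+4)}\big)\beta$. Now apply (5.5) and $\mathcal G_N\ge\mathcal R_N$. If $R=\gamma$, item 4 gives $\bar\beta=\beta=0$ and the stated value.

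(c) Taking the infimum of (5.8) over $\varphi$ gives $\mathcal G_N\le L\Gamma/N^2$. The choice $\tan\varphi=\gamma/R$ shows that $\Gamma\le2\gamma R\arctan(\gamma/R)<\pi\gamma R$. The convergence follows from (a) and Lemma 5.1.

For the last claim, fix $\varphi_0\in(0,\pi/2)$. The expression in (1.1) is at least $2\varphi_0\gamma R$ for $\varphi\ge\varphi_0$, and at least $\gamma^2\varphi_0\cot\varphi_0$ for $\varphi\le\varphi_0$. Hence $\Gamma\ge2\varphi_0\gamma R$ once $R/\gamma$ is small enough. Let $\varphi_0\to\pi/2$. ∎

**Remark 5.1.** The constant $\pi$ has a geometric interpretation, which the proofs do not use. Regard $(\sqrt\alpha\,a_k,\sqrt\beta\,b_k)$ as the velocity of a point in the plane. Then $T_k$ is a linear function of its position, and (5.1) limits its speed to $\sqrt{2T_k}$, as for a falling body. Maximizing $\sum_ka_k$ is thus a discrete brachistochrone problem, and (5.6) discretizes the cycloid.

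**Remark 5.2.** ODPG needs $N$ and $L$ in advance and returns averages. The method of [3] allows backtracking, needs no horizon, and returns a point of the form $x(y)$. Theorem 4.1 concerns high dimensions and the dual oracle of Section 3.2. It makes no claim about methods that evaluate the proximal map of $f$.

## 6 Conclusions

We found the exact worst-case primal error of the best $N$-step dual method for (P), together with a method that attains it at the per-iteration cost of DPG. The leading constant is $L\,\Gamma(\gamma,R)$ for both the primal error and the primal-dual gap. For $R<\gamma$, the minimax gap is determined only up to a factor $1+O(1/N^2)$. The best constant in (5.9) for a method that uses neither $\gamma$ nor $R$ also remains open; it lies between $\pi$ and $3.52$.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

Write $U=U(s,\nu)$ and $U_0=U(s,0)$. Scaling down any pair with $\nu>0$ gives a feasible point with some objective value $c>0$.

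We always have $U\ge(s_1+\nu)/\sqrt{s_1}\ge2\sqrt\nu$. On the set where the objective is at least $c$, it follows that $\nu\ge c$ and $\frac12(U-\gamma)_+^2\le\nu\le U^2/4$. So $U$ and $\nu$ are bounded on that set, and $c^2/U^2\le s_k\le U^2$. The set is therefore compact, and a maximizer exists with $\nu>0$.

*Items 1 and 2.* The objective is continuously differentiable. The function $U_0^2$ is positive and homogeneous of degree one, so its gradient does not vanish. Hence there is a multiplier $\beta\ge0$, with $\beta U_0^2=\beta R^2$, such that the maximizer is a stationary point of
$$
\nu-\tfrac\alpha2U^2-\tfrac\beta2U_0^2. \tag{7.1}
$$
Here $\alpha\in[0,1)$ is the constant $(U-\gamma)_+/U$, evaluated at the maximizer.

The derivative in $\nu$ gives $\alpha\sum_ka_k=1$. Thus $\alpha>0$ and $U=\gamma/(1-\alpha)$. We have $\partial U^2/\partial s_k=2\sum_{i\le k}a_i-a_k^2$, and the same formula holds for $U_0^2$ with $b$ in place of $a$. This proves item 1.

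By homogeneity, (7.1) vanishes at a stationary point. Therefore
$$
V_N=\nu-\tfrac12\alpha^2U^2=\tfrac12\alpha(1-\alpha)U^2+\tfrac12\beta R^2,
$$
which is item 2.

*Item 3.* Define $t_k$ and $T_k$ as in Section 5. By item 1,
$$
2s_k^2T_k=\alpha(S_k+\nu)^2+\beta S_k^2, \tag{7.2}
$$
which decreases in $k$. Lagrange's identity and $a_k-b_k=\nu/s_k$ give
$$
\frac{t_k^2}{T_k}=2(\alpha+\beta)-\frac{\alpha\beta\nu^2}{s_k^2T_k},
$$
so $t_k^2/T_k$ is nonincreasing. The numbers $\tau_k:=2T_k/t_k\ge2$ therefore satisfy, for $k\ge2$,
$$
\tau_k(\tau_k-2)=4T_kT_{k-1}/t_k^2\ge\tau_{k-1}^2 .
$$
Hence $\tau_k\ge\tau_{k-1}+1$, and so $\tau_k\ge k+1$. By item 1, $\tau_k$ is a weighted mean of $a_k$ and $b_k<a_k$. It follows that $a_k\ge k+1$, with strict inequality if $\beta>0$.

Next, $T_{k-1}/T_k=1-2/\tau_k\ge\frac{k-1}{k+1}$. For $k<N$, (7.2) gives
$$
2s_{k+1}^2T_{k+1}=s_k^2\big[\alpha(a_k-1)^2+\beta(b_k-1)^2\big]=s_k^2(2T_{k-1}+\alpha+\beta).
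$$
Thus $s_{k+1}/s_k\ge\sqrt{T_{k-1}/T_{k+1}}\ge\frac{k-1}{k+1}$. Multiplying these bounds gives $s_j/s_k\ge\frac{k(k-1)}{j(j-1)}$ for $k\le j$ and $j\ge2$. Consequently,
$$
\sum_kb_k=\sum_{j=1}^N\sum_{k\le j}\frac{s_j}{s_k}\ge1+\sum_{j=2}^N\frac{j+1}3=\frac{(N+1)(N+2)}6 .
$$

*Item 4.* Suppose that $R=\gamma$ and $\beta>0$. Then
$$
\frac\nu{S_1+\nu}=\prod_{k=1}^N\Big(1-\frac1{a_k}\Big)>\frac1{N+1}\ge\alpha .
$$
So $S_k<(1-\alpha)(S_k+\nu)$ for all $k$, and $U_0<(1-\alpha)U=R$. This contradicts $\beta U_0^2=\beta R^2$.

Hence $\beta=0$, and item 1 becomes $a_k^2=2\sum_{i\le k}a_i$. Its positive solution is $a_k=2\theta_{k-1}$, which gives $1/\alpha=2\theta_{N-1}^2$. Item 2 completes the proof. ∎

### 7.2 Proof of Theorem 5.1

Translating $x$ by $x_*$ and $z$ by $Ax_*$ translates the primal iterates and leaves the dual ones unchanged. The value of $z_0$ plays no role, since $\omega_1=0$. Replacing $f$ and $g$ by $f(L\,\cdot)/L$ and $g(L\,\cdot)/L$ rescales the method to $L=1$. After subtracting constants, we may therefore assume
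$$
L=1,\qquad x_*=0,\qquad f(0)=g(0)=0 .
$$

The function $f_0:=f-\frac12\|A\,\cdot\|^2$ is convex. The functions $\Psi(p):=f_0^*(A^\top p)$ and $G(y):=g^*(-y)$ are nonnegative, because $f_0(0)=g(0)=0$. By (2.1),
$$
f_0(x)\ge\langle y_*,Ax\rangle,\qquad g(z)\ge-\langle y_*,z\rangle. \tag{7.3}
$$

Put
$$
p_k:=w_k-Ax_k,\qquad\bar z_k:=\omega_kz_{k-1}+(1-\omega_k)z_k,\qquad\xi_k:=\alpha a_ku_{k-1}+\beta b_kv_{k-1}.
$$
In particular, $\xi_1=0$ and $\xi_{N+1}=-\alpha u_N$. Terms multiplied by $T_0$ are read as zero. Since $2T_k(1-\omega_k)=T_k+t_k$, the updates give $Ax_k=r_k+\bar z_k$ and
$$
T_kp_k-T_{k-1}p_{k-1}=\xi_k-T_kAx_k+T_{k-1}z_{k-1}, \tag{7.4}
$$
$$
\kappa_ky_k=(1-\omega_k)(\xi_k-2T_kr_k)+\omega_{k+1}\xi_{k+1}. \tag{7.5}
$$

*One step.* We have $A^\top p_k\in\partial f_0(x_k)$, so $\Psi(p_k)=\langle p_k,Ax_k\rangle-f_0(x_k)$. Also $\Psi(p_{k-1})\ge\langle p_{k-1},Ax_k\rangle-f_0(x_k)$. With (7.4), these give
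$$
T_k\Psi(p_k)-T_{k-1}\Psi(p_{k-1})+t_kf_0(x_k)\le\langle\xi_k-T_kAx_k+2T_k\omega_kz_{k-1},Ax_k\rangle .
$$
By (5.1), the quantity $\frac\alpha2\|u_k\|^2+\frac\beta2\|v_k\|^2$ increases in step $k$ by at most $-\langle\xi_k,r_k\rangle+T_k\|r_k\|^2$.

Define
$$
E_k:=T_k\Psi(p_k)+\tfrac\alpha2\|u_k\|^2+\tfrac\beta2\|v_k\|^2,\qquad E_0=0 .
$$
Adding the two estimates and substituting $Ax_k=r_k+\bar z_k$ yields
$$
\begin{aligned}
E_k-E_{k-1}+t_kf_0(x_k)\le{}&\omega_k\langle\xi_k,z_{k-1}\rangle+(1-\omega_k)\langle\xi_k-2T_kr_k,z_k\rangle\\
&+T_k\omega_k^2\|z_{k-1}\|^2-T_k(1-\omega_k)^2\|z_k\|^2 .
\end{aligned} \tag{7.6}
$$
The coefficients of the squares are
$$
T_k\omega_k^2=\frac{T_{k-1}}4-\frac{\omega_kt_k}2,\qquad T_k(1-\omega_k)^2=\frac{T_k+t_k}4+\frac{(1-\omega_k)t_k}2 .
$$

*Summation.* Sum (7.6) over $k$ and add the identity
$$
\tfrac\alpha2\|u_N-z_N\|^2-\tfrac\alpha2\|u_N\|^2=\langle\xi_{N+1},z_N\rangle+\tfrac\alpha2\|z_N\|^2 .
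$$
By (7.5), the result is
$$
\begin{aligned}
&T_N\Psi(p_N)+\sum_kt_kf_0(x_k)+\tfrac\alpha2\|u_N-z_N\|^2+\tfrac\beta2\|v_N\|^2+\tfrac12\sum_k(\alpha a_k'+\beta b_k')\|z_k\|^2\\
&\qquad+\tfrac{T_N}4\|z_N\|^2+\tfrac14\sum_kt_k\|z_k\|^2\le\sum_k\kappa_k\langle y_k,z_k\rangle .
\end{aligned} \tag{7.7}
$$
The proximal step gives $-y_k\in\partial g(z_k)$, so $\langle y_k,z_k\rangle=-g(z_k)-G(y_k)$. Summing the updates of $u_k$ and $v_k$ gives
$$
-\alpha(u_N-z_N)=A\hat x-(1-\alpha)\hat z,\qquad -v_N=\sum_kb_kAx_k-\sum_kb_k'z_k .
$$

Let $\check z:=\frac12z_N+\frac1{2T_N}\sum_kt_kz_k$. Jensen's inequality, (5.2) and (7.3) now give four estimates:
$$
\begin{aligned}
\sum_kt_kf_0(x_k)+\sum_k\kappa_kg(z_k)&\ge f_0(\hat x)+g(\hat z)-\beta\langle y_*,v_N\rangle,\\
\sum_k\kappa_kG(y_k)&\ge T_NG(\hat y),\\
\tfrac{T_N}4\|z_N\|^2+\tfrac14\sum_kt_k\|z_k\|^2&\ge\tfrac{T_N}2\|\check z\|^2,\\
\tfrac\alpha2\|u_N-z_N\|^2+\tfrac\alpha2\sum_ka_k'\|z_k\|^2&\ge\tfrac1{2\alpha}\|A\hat x-(1-\alpha)\hat z\|^2+\tfrac{1-\alpha}2\|\hat z\|^2\\
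&=\tfrac1{2\bar\alpha}\|A\hat x-\hat z\|^2+\tfrac12\|A\hat x\|^2 .
\end{aligned}
$$
Insert them in (7.7) and drop $\frac\beta2\sum_kb_k'\|z_k\|^2$. With $Q:=\Psi(p_N)+G(\hat y)+\frac12\|\check z\|^2\ge0$, we obtain
$$
\tilde H(\hat x,\hat z)+\frac{\|A\hat x-\hat z\|^2}{2\bar\alpha}+T_NQ\le\beta\langle y_*,v_N\rangle-\frac\beta2\|v_N\|^2 . \tag{7.8}
$$
The right side is at most $\frac\beta2\|y_*\|^2$, which proves (5.3).

*The dual output.* Sum (7.5), and use (7.4) and $\sum_kt_kr_k=-\alpha u_N-\beta v_N$. This gives
$$
T_N\hat y=\sum_{k=1}^N(\xi_k-T_kr_k)+\beta v_N=T_Np_N+\sum_{k=1}^N(T_k\bar z_k-T_{k-1}z_{k-1})+\beta v_N .
$$
The $k$th term of the last sum is $\frac12(T_kz_k-T_{k-1}z_{k-1})+\frac12t_kz_k$, so that sum equals $T_N\check z$. Therefore
$$
\hat y-p_N=\frac1{T_N}(T_N\check z)+\frac{\beta B}{T_N}\cdot\frac{v_N}B .
$$
By (5.2), this is a convex combination and $T_N\ge1$. Hence $\|\hat y-p_N\|^2\le T_N\|\check z\|^2+\frac\beta B\|v_N\|^2$.

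Since $f=f_0+\frac12\|A\,\cdot\|^2$, we have $f^*(A^\top\hat y)\le\Psi(p_N)+\frac12\|\hat y-p_N\|^2$. It follows that
$$
-q(\hat y)\le T_NQ+\frac\beta{2B}\|v_N\|^2 .
$$
Substituting this in (7.8) and maximizing the right side over $v_N$ proves (5.4).

Finally, let $\rho:=\|A\hat x-\hat z\|$. Assumption 1 gives
$$
H(\hat x)-\tilde H(\hat x,\hat z)\le\gamma\rho\le\frac{\rho^2}{2\bar\alpha}+\frac{\bar\alpha\gamma^2}2,
$$
and (5.5) follows. ∎

### 7.3 Proof of Corollary 5.1

The parameters (5.6) satisfy $\alpha a_k^2+\beta b_k^2=(\alpha+\beta)\ell_k^2$ and $t_k=(\alpha+\beta)\ell_k\cos kh$. Moreover,
$$
2\ell_k\cos kh=\frac{\sin((2k+1)h)}{\sin h}+1=\ell_k^2-\ell_{k-1}^2+1 .
$$
Thus $2T_k=(\alpha+\beta)(\ell_k^2+k-1)$. Also $a_N=\tan\varphi/\tan h\ge N+1$. So (5.1) holds.

The product formulas give
$$
\begin{aligned}
2a_k\sin h\cos\varphi&=\sin(\varphi+h)+\sin((2k-N)h),\\
2b_k\sin h\sin\varphi&=\cos((2k-N)h)-\cos(\varphi+h).
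\end{aligned}
$$
The second line shows that $b_k\ge b_N=1$, so $B\ge N$. Summing the first line, with $\sum_{k=1}^N\sin((2k-N)h)=\sin(\varphi-h)$, gives
$$
\frac1{\bar\alpha}=\frac1\alpha-1=\frac{(N+1)\tan\varphi\cot h+N-3}2 .
$$
For $N\ge3$, the bound $h\cot h\ge1-h^2/2$ gives
$$
(N+1)^2h\cot h\ge(N+1)^2-\frac{\pi^2}8\ge\frac{N^3}{N-1}.
$$
Hence
$$
\bar\alpha\le\frac{N-1}N\cdot\frac{2\varphi\cot\varphi}{N^2},\qquad\bar\beta\le\frac N{N-1}\,\bar\alpha\tan^2\varphi\le\frac{2\varphi\tan\varphi}{N^2}.
$$
Together with (5.5), this proves (5.8).

Write $\delta:=L\varphi/N^2$, $Y:=\|y_*\|$, $\rho:=\|A\hat x-\hat z\|$ and $\Delta:=\tilde H(\hat x,\hat z)-q(\hat y)$. The definition of $q$ gives $\Delta\ge\tilde H(\hat x,\hat z)-q(y_*)\ge-Y\rho$. With (5.4),
$$
-Y\rho\le\Delta\le\Big(\delta Y^2-\frac{\rho^2}{4\delta}\Big)\tan\varphi .
$$
Thus $\Delta\le\delta Y^2\tan\varphi$. Solving the quadratic inequality gives $\rho\le2\delta Y\cot(\varphi/2)$. This proves (5.7).

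Under Assumption 1, we have $Y\le\gamma$, and so
$$
H(\hat x)-q(\hat y)\le(\Delta+Y\rho)+(\gamma-Y)\rho\le\delta Y\Big[(\tan\varphi+\cot\varphi)\,Y+2\cot\frac\varphi2\,(\gamma-Y)\Big].
$$
The two trigonometric coefficients agree when $2\cos\varphi\,(1+\cos\varphi)=1$, that is, when $\cos\varphi=(\sqrt3-1)/2$. In that case $\varphi(\tan\varphi+\cot\varphi)=3.511\ldots$, which proves (5.9). ∎

### 7.4 Proof of Lemma 5.1

Let $\chi(\varphi):=\varphi(\gamma^2\cot\varphi+R^2\tan\varphi)$. Then $\chi(0+)=\gamma^2$ and $\chi'=2(R^2I-\gamma^2J)$, where
$$
I:=\int_0^\varphi\frac{\cos^2\tau}{\cos^2\varphi}\,d\tau,\qquad J:=\int_0^\varphi\frac{\sin^2\tau}{\sin^2\varphi}\,d\tau .
$$
Convexity of the tangent gives $\tan\tau/\tan\varphi\le\tau/\varphi$. By Chebyshev's integral inequality for an increasing and a decreasing function,
$$
J\le\int_0^\varphi\frac{\tau^2}{\varphi^2}\,\frac{\cos^2\tau}{\cos^2\varphi}\,d\tau\le\frac I3 .
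$$
So $\chi$ is nondecreasing when $R^2\ge\gamma^2/3$, and then $\Gamma=\gamma^2$.

Now let $R^2<\gamma^2/3$. Near $0$, we have $\chi(\varphi)=\gamma^2-(\gamma^2/3-R^2)\varphi^2+O(\varphi^4)$, while $\chi\to\infty$ at $\pi/2$. Thus $\Gamma<\gamma^2$, and the infimum is attained at an interior point $\varphi$. At that point $\gamma^2=CI$ and $R^2=CJ$ for some $C>0$, so
$$
\Gamma=\frac{C\varphi^2}{\sin\varphi\cos\varphi}.
$$

Fix $\varepsilon\in(0,1)$ and let $h=\varphi/(N+1)$. In (4.1), choose $s_k=S_k-S_{k+1}$ with
$$
S_k=(1-\varepsilon)Ch^2(\cot kh-\cot\varphi),\qquad\nu=\frac{(1-\varepsilon)Ch^2}{\sin\varphi\cos\varphi}.
$$
Then
$$
\frac{(S_k+\nu)^2}{s_k}=(1-\varepsilon)C\,\frac{h^2}{\sin h}\cdot\frac{\sin((k+1)h)}{\sin kh}\cdot\frac{\cos^2(\varphi-kh)}{\cos^2\varphi}.
$$
The same formula holds for $S_k^2/s_k$, with sines in the last factor. The middle ratio lies in $[1,1+1/k]$, so replacing it by $1$ changes each sum by $O(h\log N)$. The remaining Riemann sums give
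$$
U(s,\nu)^2\to(1-\varepsilon)\gamma^2,\qquad U(s,0)^2\to(1-\varepsilon)R^2 .
$$
For large $N$, the pair is therefore feasible with objective value $\nu$, and $N^2\nu\to(1-\varepsilon)\Gamma$. Letting $\varepsilon\to0$ proves the bound for $R<\gamma/\sqrt3$.

Finally, $V_N$ is nondecreasing in $R$. The function $\Gamma$ is concave in $R^2$, and hence continuous for $R>0$. Approaching $\gamma/\sqrt3$ from below gives $\liminf N^2V_N\ge\gamma^2$ for all $R\ge\gamma/\sqrt3$. ∎
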